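# Whittle's Index for Buffered Status Update with DMRL Renewal Arrivals: An Exact Formula for Reliable Channels and an Exponentially Accurate One for Unreliable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Whittle's index for minimizing the time-average Age of Information (AoI) of terminals with one-packet buffers. Sun, Jiang, Krishnamachari, Zhou and Niu derived this index for Bernoulli and periodic arrivals over reliable channels. We allow any renewal arrival process with decreasing mean residual life (DMRL), a class containing both cases, and independent transmission successes with any probability $p>0$. We prove indexability and give an explicit formula for the index $I$. The formula is exact when $p=1$. When $p<1$, its error is at most $Ce^{-c\sqrt I}$ in every state where a delivery would reduce the AoI by at least $d_0$. The constants $C,c,d_0$ depend only on $p$ and the arrival law. For Bernoulli arrivals and unreliable channels, it follows that two existing closed forms, one of them published as exact, underestimate the index by an asymptotic factor that can exceed $1.36$.

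## I. Introduction

A controller that monitors remote sensors is only as well informed as the newest packet it holds from each of them. The Age of Information (AoI), the time since that packet was generated, measures this staleness [5]. When many terminals share one channel, the state space of the optimal scheduler grows exponentially with their number. Whittle's method [6] assigns each terminal a locally computable priority instead. Sun *et al.* [1] obtained this priority in closed form for buffered terminals and based a random access protocol on it.

Their main theorem assumes Bernoulli arrivals and a channel that never fails. Periodic arrivals receive a separate formula, and failures are treated only as their probability tends to zero. Failures are hard to handle because a failed packet stays in the buffer, grows older, and may cease to be worth sending. This paper answers three questions.

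1) *What is the index for other arrival processes?* For every DMRL renewal process and a reliable channel, we express it exactly through the renewal function. Examples include Bernoulli arrivals, periodic arrivals, and periods with uniform jitter.

2) *What is the index when transmissions fail?* For the same arrivals and any fixed success probability, we give an explicit formula whose additive error is exponentially small in the square root of the index. The bound holds once the available AoI reduction exceeds a constant, uniformly in the queuing delay. Every state is also characterized exactly by a system with finitely many unknowns.

3) *How accurate are the existing formulas for unreliable channels?* For Bernoulli arrivals of rate below one and any fixed queuing delay above one, their relative error stays bounded away from zero as the AoI grows.

Section II describes the model, and Section III presents the results. Section IV compares them with earlier formulas, and Section V concludes. The longer proofs are in the appendices.

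### A. Related Work

Exact indices are known when the state is essentially one-dimensional. Kadota *et al.* [7] treated frame-based arrivals with unreliable channels, Hsu [8] Bernoulli arrivals without buffers, and Tripathi and Modiano [9] nonlinear costs. Niño-Mora [10] combined random arrivals, failures and nonlinear costs, again without buffers. For one source with a transmission cost and general inter-arrival times, Saurav and Vaze [11] proved competitive ratios.

Three papers are closest to ours. All concern buffers, Bernoulli arrivals and unreliable channels.

- Sun, Jiang, Zhou and Niu [2] derived an approximate index that is a lower bound on the true one. They also noted that the thresholds increase with the queuing delay and that the differential cost is eventually affine. Theorem 1 extends these two facts.
- Tang *et al.* [3] stated an exact index for general nondecreasing costs. Section IV shows that it is incorrect already for the linear cost.
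- Zhou and Lin [4] proved indexability by comparing active times through a coupling. Our proof of Theorem 2 makes a comparison of the same kind by value iteration.

Our main contribution is the index formula in Theorem 3. To our knowledge, no earlier formula covers DMRL arrivals, and none has vanishing error when buffers, random arrivals and failures are all present.

## II. System Model and Problem Formulation

Time is slotted, and at most one of $N$ terminals transmits in each slot. With $h_n(t)$ the AoI of terminal $n$ and $\omega_n>0$ its weight, the objective is

$$
\limsup_{\tau\to\infty}\frac1{\tau N}\sum_{t=1}^{\tau}\sum_{n=1}^N\omega_n\,\mathbb E[h_n(t)].\tag{1}
$$

The index is computed separately for each terminal and is proportional to its weight. We therefore describe one terminal of weight one.

### A. Status Update Process

Inter-arrival times are independent copies of a positive integer random variable $X$ with mean $\nu<\infty$. The buffer keeps the newest packet. As in [1], the state is $(a,d)$, where $a\ge1$ is that packet's queuing delay and $a+d$ is the AoI. Thus the integer $d\ge0$ is the AoI reduction that a delivery would bring.

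Queuing delays, and all sums over them, range over $\mathcal A=\{a\ge1:\Pr\{X\ge a\}>0\}$. We write $y^+=\max\{y,0\}$, $i\wedge j=\min\{i,j\}$ and $0^0=1$.

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $p\in(0,1]$, $q=1-p$ | Success and failure probabilities |
| $\mathbb E_a$ | Expectation given $X\ge a$ |
| $\lambda_a=\Pr\{X=a\mid X\ge a\}$ | Arrival probability at delay $a$ |
| $\mu_a=\mathbb E_aX$ | Conditional mean inter-arrival time |
| $r_a=\mu_a-a+1$, $r_*=\inf_a r_a$ | Mean residual life and its infimum |
| $w_k=pq^{k-1}\Pr\{X\ge k\}$ | Probability that a packet sent in every slot is delivered at delay $k$ |

In each slot the terminal first transmits or idles. A transmission succeeds with probability $p$, independently of everything else. A success is acknowledged at once and sets $d$ to zero. The resulting AoI is then charged. Finally, the resulting state $(a,d)$ moves to $(1,a+d)$ with probability $\lambda_a$, and to $(a+1,d)$ otherwise.

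**Condition 1 (DMRL).** The sequence $r_a$ is nonincreasing on $\mathcal A$.

This condition is assumed throughout. It holds whenever $\lambda_a$ is nondecreasing, for example when $X$ is geometric, constant, uniform on an interval, or negative binomial.

Condition 1 gives $1\le r_a\le\nu$. By Markov's inequality, $\Pr\{X\ge a+\lceil2\nu\rceil\mid X\ge a\}\le1/2$. Iterating this bound, we can fix $\eta>0$ such that

$$
\sup_a\mathbb E_ae^{\eta(X-a)}<\infty,\qquad q\,\mathbb Ee^{\eta X}<1.\tag{2}
$$

## III. Whittle's Index with Renewal Arrivals and Unreliable Channels

### A. MDP Formulation of the Decoupled Model

In the decoupled model, each transmission costs a service charge $m\ge0$. Put $M=m/p$. Bellman's equation for this Markov decision process is

$$
\begin{aligned}
f(a,d)+J&=\min\{Q(a,d),\ m+pQ(a,0)+qQ(a,d)\},\\
Q(a,d)&=a+d+\lambda_af(1,a+d)+(1-\lambda_a)f(a+1,d).
\end{aligned}\tag{3}
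$$

As usual, we take $f=\lim_{\beta\uparrow1}(V_\beta-V_\beta(1,0))$, where $V_\beta$ is the optimal $\beta$-discounted cost. Let $G(a,d)=Q(a,d)-Q(a,0)$. Scheduling is optimal when $G\ge M$, and idling is optimal when $G\le M$.

### B. Optimal Policy and Index

We first reduce (3) to one dimension. For a function $\varphi$ on the nonnegative integers, define

$$
B_a(d)=r_ad+\mathbb E_a[\varphi(d+X)-\varphi(X)].\tag{4}
$$

**Theorem 1.** *Under Condition 1, for each $M\ge0$ exactly one nondecreasing concave function $\varphi$ with $\varphi(0)=0$ satisfies*

$$
\varphi(d)=B_1(d)-\sum_kw_k\,(B_k(d)-M)^+,\qquad d\ge0.\tag{5}
$$

*It is affine with slope $q/p$ on $d\ge M/(r_*+q/p)$. The limit $f$ exists and solves (3), with $f(1,d)=\varphi(d)$. Moreover, $G(a,d)-M$ has the same sign as $B_a(d)-M$. It is therefore optimal to schedule exactly when*

$$
d\ge D_a\triangleq\min\{d':B_a(d')\ge M\},
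$$

*and $D_1\le D_2\le\cdots$.*

*Proof.* See Appendix A. ∎

**Definition 1 (Indexability).** The terminal is indexable if the set of states where idling is optimal increases with $m$ and exhausts the state space as $m\to\infty$. The index $I(a,d)$ is the least charge at which idling is optimal in $(a,d)$.

**Theorem 2 (Indexability).** *Under Condition 1, for every state, $B_a(d)-M$ is a continuous, strictly decreasing function of $M\ge0$ with a unique zero $M^*$. Hence the terminal is indexable, and $I(a,d)=pM^*\ge d$.*

*Proof.* See Appendix B. ∎

To state the index, let $X_1,X_2,\dots$ be independent copies of $X$, with $S_0=0$ and $S_n=X_1+\dots+X_n$. Define

$$
\pi_a=\sum_{k\le a}w_k,\qquad s_a=\frac{\nu-\sum_{k\le a}w_kr_k}{\pi_a},\qquad\sigma_a=r_a+s_a,\tag{6}
$$

$$
R(x)=\sum_{n\ge0}\mathbb E(x-S_n)^+,\qquad R_a(x)=\mathbb E_aR(x-X).\tag{7}
$$

Here $s_1=q\nu/p$, and $R$ is the integrated renewal function, a finite sum for each real $x$. Set

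$$
\Phi(x)=s_1x+\nu R(x),\tag{8}
$$

$$
y_a(x)=\frac{\nu(x+s_1-s_a)+\sum_{k<a}w_k\big[(s_1-s_a)(\mu_a-\mu_k)+\nu(R_k(x)-R_a(x))\big]}{\pi_a\sigma_a}.\tag{9}
$$

Very stale packets require a correction, given by

$$
v_k(y)=w_k\sigma_k\sum_{n\ge0}\mathbb E\Big[q^{\sum_{i=1}^n(X_i\wedge(k-1))}\,(y+S_n)^+\Big],\qquad k\ge2,\tag{10}
$$

$$
Y_a(x)=y_a(x)-\frac1{\sigma_a}\sum_{k\ge2}\mathbb E_a\,v_k\big(X-y_k(x)\big).\tag{11}
$$

These functions involve only $p$ and the law of $X$.

**Theorem 3 (Whittle's index).** *Under Condition 1, $y_a$ and $Y_a$ are continuous increasing bijections of $\mathbb R$, and the following hold.*

> **1) Reliable channels.** If $p=1$, then $Y_a=y_a$, and in every state
> $$I(a,d)=\nu R(x),\quad\text{where }x\ge0\text{ solves }\ \nu\big(R(x)-R_a(x)\big)=r_ad.\tag{12}$$
>
> **2) Unreliable channels.** If $p<1$, there are $C,c,d_0>0$, depending only on $p$ and the law of $X$, such that for all $a\in\mathcal A$ and $d\ge d_0$,
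> $$\big|I(a,d)-p\,\Phi\big(Y_a^{-1}(d)\big)\big|\le Ce^{-c\sqrt{I(a,d)}}.\tag{13}$$
> If also $d\ge y_a(a)$, the same bound holds with $y_a$ in place of $Y_a$.

*Proof.* See Appendix C. ∎

**Remark 1.** The proof rests on a separation of scales. For large $M$, consecutive thresholds $D_K$ and $D_{K+1}$ are at least of order $\sqrt M$ apart, unless $K$ is so large that $K$ consecutive failures are exponentially unlikely. A terminal near $D_K$ therefore almost always delivers before the next threshold matters. It behaves as though every packet were allowed exactly $K$ attempts, and this policy has an affine cost. The function $\Phi$ recovers the charge, and $Y_a$ recovers the threshold.

**Remark 2.** For $p<1$ we do not claim an exact closed form, and the constants in (13) are not optimized. For small $d$ one should use Theorems 1 and 2. They leave at most $\lceil m\rceil$ unknown values of $\varphi$ at each charge and permit bisection on the charge.

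### C. Bernoulli and Periodic Packet Arrivals

**Corollary 1.** *For Bernoulli arrivals of rate $\lambda$, put $\rho=q(1-\lambda)$ and $\sigma=1/\lambda+q/p$. Then $\sigma_a=\sigma/(1-\rho^a)$. Define*

$$
x=\sigma_a-\sigma_1+\frac{d+\sum_{j=1}^{a-1}j/\sigma_j}{1+\sum_{j=1}^{a-1}1/\sigma_j},\qquad
\hat I=\frac x\lambda+\frac p2\Big(x(x-1)+\{x\}(1-\{x\})\Big),\tag{14}
$$

*where $\{x\}$ is the fractional part. Suppose $x\ge a$. Then $I(a,d)=\hat I$ if $p=1$, and $|I(a,d)-\hat I|\le Ce^{-c\sqrt{I(a,d)}}$ if $p<1$ and $d\ge d_0$.*

*Proof.* Here $r_a=\nu=1/\lambda$ and $w_k=p\rho^{k-1}$, so $\sigma_a=1/(\lambda\pi_a)=\sigma/(1-\rho^a)$. Also $R_a(x)=\lambda\sum_{j\ge a}(x-j)^+$ and $R(x)=x^++R_1(x)$. For $x\ge0$, (8) and (9) become

$$
\Phi(x)=\sigma_1x+\sum_{j\ge1}(x-j)^+,\qquad
y_a(x)=x+\sigma_1-\sigma_a+\sum_{j=1}^{a-1}\frac{\sigma_1-\sigma_a+(x-j)^+}{\sigma_j}.
$$

Solving $y_a(x)=d$ on $x\ge a$ and evaluating $p\Phi(x)$ gives (14). ∎

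**Corollary 2.** *For arrivals of period $T$, we have $s_a=\sum_{j=1}^Tq^{j\wedge a}/(1-q^a)$. Define*

$$
\kappa=\frac{s_a-s_1}{T}+\frac d{T^2}\Big(T-\sum_{j=1}^{a-1}(1-q^j)\Big),\qquad
\hat I=T^2\Big[q\kappa+p(\lfloor\kappa\rfloor+1)\Big(\kappa-\frac{\lfloor\kappa\rfloor}2\Big)\Big].\tag{15}
$$

*For $1\le a\le T$, we have $I(a,d)=\hat I$ if $p=1$. If $p<1$, then $I(a,d)=\hat I+O(e^{-cd})$ as $d\to\infty$, for some $c>0$.*

*Proof.* All $\mu_k$ coincide, as do all $R_k$, so the sum in (9) vanishes. Moreover, $\pi_a\sigma_a=T-\sum_{j=1}^{a-1}(1-q^j)$ and $R(x)=\sum_{n\ge0}(x-nT)^+$. Thus $y_a^{-1}(d)=\kappa T$ and $\hat I=p\Phi(\kappa T)$ for $\kappa\ge0$. Apply Theorem 3, noting that $\hat I$ has order $d^2$. ∎

**Remark 3.** At $p=1$, the value $x$ in (14) is that of [1, Theorem 3]. The exact index also contains the term $\{x\}(1-\{x\})/2\le1/8$, which is omitted there. For $0\le x\le a$ we have $y_a(x)=\lambda\Phi(x)$, which gives that theorem's other branch, $d/\lambda$. Formula (15) at $p=1$ recovers [1, Corollary 1], with $\lfloor K_1\rfloor/2$ in place of the printed $\lfloor K_1/2\rfloor$.

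## IV. Comparison with Earlier Closed Forms

Consider Bernoulli arrivals with $0<\lambda,p<1$. For fixed $a$ and large $d$, both [2, eq. (14)] and the linear-cost case of [3, eqs. (12)–(13)] have the form

$$
I_{\rm old}(a,d)=p\Big(\frac{u(u-1)}2+\sigma u\Big),\qquad u=\frac{\sigma d}{\sigma+a-1}+O(1),
$$

with $u=d$ when $a=1$.

**Corollary 3.** *For Bernoulli arrivals with $0<\lambda,p<1$, as $d\to\infty$,*

$$
I(1,d)-I_{\rm old}(1,d)=\frac{\rho d}{\lambda}+o(1),
$$

*and for each fixed $a\ge2$,*

$$
\frac{I(a,d)}{I_{\rm old}(a,d)}\longrightarrow\left(\frac{\sigma+a-1}{\sigma+a-1-\sum_{j=1}^{a-1}\rho^j}\right)^2>1.\tag{16}
$$

*Proof.* Use Corollary 1 with $p(\sigma_1-\sigma)=\rho/\lambda$ and $1/\sigma_j=(1-\rho^j)/\sigma$. ∎

For $\lambda=p\to0$ and $a=\lceil1/\lambda\rceil$, the right side of (16) tends to $\big(6/(5+e^{-2})\big)^2>1.36$.

The discrepancy can also be checked by hand. Take $\lambda=p=1/2$ and $M=309/43$, and let

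$$
43\varphi(1)=176,\qquad43\varphi(2)=309,\qquad43\varphi(d)=43d+231\quad(d\ge3).
$$

With $\varphi(0)=0$, this function is nondecreasing and concave, and $43B_1(1)=176$. For $d\ge2$,

$$
43B_1(d)=129d+51,\qquad43B_2(d)=129d+4,\qquad B_k(d)=3d\quad(k\ge3).
$$

Substitution with $w_k=\tfrac12\,4^{1-k}$ verifies (5). Since $B_1(2)=M$, Theorem 2 gives $I(1,2)=309/86$. The formula of [3] gives $7/2$.

The third case of [3, eq. (14)] assigns the slope $q/p$ to the differential cost everywhere above the threshold. That is the slope for a terminal that retransmits until it succeeds. Because the thresholds increase with $a$, an optimal terminal may instead abandon a failed packet.

## V. Concluding Remarks

For linear AoI cost, one-packet buffers and DMRL renewal arrivals, a single formula gives Whittle's index. It is exact on reliable channels, and exponentially accurate for large AoI reductions on unreliable ones. It uses only local quantities, so it can serve as the priority in the random access scheme of [1]. We make no claim about the optimality gap of the resulting $N$-terminal policy. Nonlinear costs and arrivals outside Condition 1 remain to be treated.

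## Appendix A. Proof for Theorem 1

*Step 1: The discounted problem.* Value iteration $V^j$ started from zero converges to $V_\beta$, since costs are nonnegative and there are two actions. Put $g^j(a,d)=V^j(a,d)-V^j(a,0)$. Idling is optimal at $d=0$, so

$$
\begin{aligned}
G^{j+1}(a,d)&=d+\beta\lambda_a[g^j(1,a+d)-g^j(1,a)]+\beta(1-\lambda_a)g^j(a+1,d),\\
g^{j+1}&=qG^{j+1}+p\min\{G^{j+1},M\}.
\end{aligned}\tag{17}
$$

By induction, both functions vanish at $d=0$ and are nondecreasing and concave in $d$. Concavity gives $g^j(1,a+d)-g^j(1,a)\le g^j(1,d)$. A second induction then gives $G^j\le M+d/p$ and $g^j\le M+qd/p$. These properties pass to the limits $G_\beta$ and $g_\beta$.

*Step 2: Vanishing discount.* This is the standard argument of Sennott [12]. Every sequence $\beta\uparrow1$ has a subsequence along which $g_\beta$ converges pointwise to some $g$. Put $\varphi=g(1,\cdot)$ and $\gamma=\mathbb E\varphi(X)$. Apply dominated convergence to

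$$
V_\beta(a,0)=\mathbb E_a\Big[\sum_{j=a}^X\beta^{j-a}j+\beta^{X-a+1}\big(V_\beta(1,0)+g_\beta(1,X)\big)\Big].
$$

The case $a=1$ shows that $(1-\beta)V_\beta(1,0)\to J$, where

$$
\nu J=\mathbb E[X(X+1)/2]+\gamma.\tag{18}
$$

For general $a$, it shows that $V_\beta(a,d)-V_\beta(1,0)$ converges to

$$
f(a,d)=g(a,d)+\mathbb E_a\Big[\sum_{j=a}^X(j-J)+\varphi(X)\Big]\ge-\nu J.
$$

This limit solves (3). Because $f$ is bounded below, summing (3) along any minimizing policy bounds its average cost by $J$. By the Abelian inequality, no policy has average cost below $\lim(1-\beta)V_\beta=J$.

*Step 3: Eliminating the queuing delay.* The function $\varphi(d+y)-\varphi(y)$ is nonincreasing in $y$, and the law of $X$ given $X\ge a$ increases stochastically with $a$. By Condition 1, $B_a(d)$ is therefore nonincreasing in $a$. It is strictly increasing in $d$.

Fix $d$ and suppress it. Put $b_a=d+\lambda_a[\varphi(a+d)-\varphi(a)]$. Then

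$$
B_a=b_a+(1-\lambda_a)B_{a+1},\qquad
G(a)=b_a+(1-\lambda_a)\big[G(a+1)-p(G(a+1)-M)^+\big].\tag{19}
$$

Define

$$
Z_a=\sum_{k>a}pq^{k-a-1}\Pr\{X\ge k\mid X\ge a\}(B_k-M)^+,\qquad\tilde G(a)=B_a-Z_a.
$$

We have $0\le Z_a\le(1-\lambda_a)(B_{a+1}-M)^+$. If $B_a\le M$, then $Z_a=0$. If $B_a>M$, then $d\ge1$, and either $\lambda_a>0$ or $B_a=d+B_{a+1}$. In both cases $Z_a<B_a-M$.

Hence $\tilde G(a)-M$ and $B_a-M$ have the same sign, and

$$
\tilde G(a)-p(\tilde G(a)-M)^+=B_a-p(B_a-M)^+-qZ_a.\tag{20}
$$

Since $Z_a=(1-\lambda_a)[p(B_{a+1}-M)^++qZ_{a+1}]$, the sequence $\tilde G$ satisfies the recursion for $G$ in (19). Both sequences are bounded in $a$, and $y\mapsto y-p(y-M)^+$ is 1-Lipschitz. So $|G(a)-\tilde G(a)|$ is at most a constant times $\Pr\{X\ge n\mid X\ge a\}$ for every $n>a$, and $G=\tilde G$. Equation (20) at $a=1$ is now (5).

*Step 4: The affine tail and uniqueness.* Let $\varphi$ be any nondecreasing concave solution of (5) with $\varphi(0)=0$, and let $\gamma=\mathbb E\varphi(X)$. For $0\le K\le\infty$ and $u$ of at most linear growth,

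$$
\sum_{k\le K}w_k\,\mathbb E_ku(X)=\mathbb E\big[(1-q^{X\wedge K})u(X)\big].\tag{21}
$$

Put $t_K=\nu-\sum_{k\le K}w_kr_k$. Since $B_k$ is nonincreasing in $k$, (5) reads

$$
\varphi(d)+\gamma=\min_{0\le K\le\infty}\Big\{t_Kd+\pi_KM+\mathbb E\big[(1-q^{X\wedge K})\varphi(X)+q^{X\wedge K}\varphi(d+X)\big]\Big\}.\tag{22}
$$

For $d\ge M$ we have $B_k(d)\ge d\ge M$, so $K=\infty$ is a minimizer. Iterate (22) on this half-line. The remainder vanishes because $q<1$ and $\varphi$ grows at most linearly. Thus $\varphi$ is affine there, with slope $t_\infty/(1-\mathbb Eq^X)$. This equals $q/p$, since $t_\infty=\mathbb E\sum_{j=1}^Xq^j$.

By concavity, every increment of $\varphi$ is at least $q/p$. Consequently,

$$
B_k(d)\ge(r_k+q/p)\,d.\tag{23}
$$

The same iteration now applies on $d\ge M/(r_*+q/p)$.

Let $\tilde\varphi$ be another such solution. The difference $\delta=\varphi-\tilde\varphi$ is eventually constant, so it attains its maximum at some $d$. Using a minimizer $K$ for $\tilde\varphi$ at $d$ gives

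$$
\delta(d)+\gamma-\tilde\gamma\le\mathbb E\big[(1-q^{X\wedge K})\delta(X)+q^{X\wedge K}\delta(d+X)\big]\le\delta(d).
$$

By symmetry, $\gamma=\tilde\gamma$.

If $q>0$, equality forces $d+X$ to be a maximizer almost surely. Repeating this shows that the maximum of $\delta$ is its eventual value. The same holds for its minimum, so $\delta\equiv\delta(0)=0$.

If $q=0$, then $\varphi(d)=\min\{M,\nu d-\gamma+\mathbb E\varphi(d+X)\}$, and $\varphi(d)=M$ for $d\ge M$. Backward recursion determines $\varphi$ from $\gamma$.

All subsequences in Step 2 therefore give the same $\varphi$, and by Step 3 the same $f$. ∎

## Appendix B. Proof for Theorem 2

Write $\Delta\varphi(d)=\varphi(d+1)-\varphi(d)$. From now on, associate with the charge the number

$$
x=\gamma/\nu-s_1.
$$

Concavity and $\varphi(1)\le\gamma$ give

$$
B_a(d)\le\nu d+\varphi(d)\le(\nu+\gamma)d.\tag{24}
$$

**Lemma 1.** *Let $M>0$. Then $\Delta\varphi(d)\ge x+s_1-d$ for all $d$, and $\Delta\varphi(d)\le s_1$ for $d\ge D_1$. Moreover,*

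$$
x\le D_1\le x+s_1+1,\qquad D_1(D_1-1)/2\le M\le(\nu+\gamma)D_1.
$$

*In particular, $x$, $\gamma$ and $D_1$ all have exact order $\sqrt M$ as $M\to\infty$.*

*Proof.* The first claim follows from $\varphi(d)\le B_1(d)\le\nu d-\gamma+\varphi(d)+\nu\Delta\varphi(d)$.

For $d\ge D_1$, (5) gives $\varphi=qB_1+pM-\sum_{k\ge2}w_k(B_k-M)^+$. The last sum is nondecreasing in $d$. Hence $\Delta\varphi(d)\le q(\nu+\Delta\varphi(d))$, which is the second claim. The two claims at $d=D_1$ give $x\le D_1$.

At $d=D_1-1$, we have $M>\varphi(d)=B_1(d)\ge\nu d-\gamma+\varphi(d)$. Thus $D_1-1\le x+s_1$, and

$$
M>\sum_{j=0}^{D_1-2}\Delta\varphi(j)\ge\sum_{j=0}^{D_1-2}(D_1-1-j)=\frac{D_1(D_1-1)}2.
$$

Finally, $M\le B_1(D_1)\le(\nu+\gamma)D_1$ by (24). ∎

Now let $M'=M+\delta$ with $\delta>0$, and mark the quantities for $M'$ with primes. We claim that at every stage of (17), $g'-g$ is nondecreasing in $d$ and lies in $[0,\delta]$.

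This is true initially. If it holds at one stage, the first line of (17) shows that $H=G'-G$ has the same two properties at the next stage. The second line gives

$$
g'-g=qH+p\min\{H+(G-M)^+,\ \delta\}.
$$

Since $G$ is nondecreasing in $d$, the claim follows.

In the limit, $\varphi'-\varphi$ is nondecreasing and lies in $[0,\delta]$. By (4) and stochastic monotonicity in $a$,

$$
0\le B_a'(d)-B_a(d)\le\delta-(\gamma'-\gamma).
$$

The discounted value is an infimum of affine functions of $M$. Hence $J$ is concave in $M$, and so is $\gamma$ by (18). Lemma 1 shows that $\gamma\to\infty$, so $\gamma$ is strictly increasing.

It follows that $B_a(d)-M$ is continuous and strictly decreasing. It is nonnegative at $M=0$, and negative for large $M$ by (24) and Lemma 1. Theorem 1 identifies its zero with $I(a,d)/p$. Finally, (23) gives $I(a,d)\ge d$. ∎

## Appendix C. Proof for Theorem 3

The constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on $p$ and the law of $X$. From (6) and the identity $\pi_a\sigma_a=\nu-\sum_{k\le a}w_k(r_k-r_a)$,

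$$
0\le s_a\le s_1,\qquad1\le\sigma_a\le\nu/p,\qquad p\le\pi_a\sigma_a\le\nu.
$$

For $K\ge1$, define the positive operators

$$
(A_Ku)(d)=\mathbb E[q^{X\wedge K}u(d+X)],\qquad\Gamma_K=\sum_{n\ge0}A_K^n.
$$

On functions of at most linear growth on a right half-line, $\Gamma_K$ inverts $\mathrm{Id}-A_K$. By (2), $\Gamma_K1\le1/p$ and $\Gamma_Ke^{\eta\,\cdot}\le Ce^{\eta\,\cdot}$, uniformly in $K$.

Definition (10) says that $v_k(d-z)=w_k\sigma_k\Gamma_{k-1}[(\cdot-z)^+](d)$. So $v_k$ is nondecreasing, and

$$
0\le v_k(y)\le Cq^{k-1}e^{\eta y},\qquad|v_k(y)-v_k(y')|\le Cq^{k-1}|y-y'|.\tag{25}
$$

The function $R$ is convex and nondecreasing. By stochastic monotonicity, $R_k-R_a$ is nonnegative and nondecreasing for $k<a$. Hence every difference quotient of $y_a$ is at least one, and $y_k(u)\ge-\nu|u|/p$ for all $k$ and $u$. By (25), the series in (11) converges locally uniformly and is nonincreasing in its argument. Thus $Y_a$ is also continuous with difference quotients at least one. This proves the first assertion of the theorem.

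Fix $M>0$, with $x$ as in Appendix B. If $K$ is the largest element of $\mathcal A$, set $D_{K+1}=\infty$. Define

$$
\theta_K=(qe^\eta)^Ke^{-\eta(D_{K+1}-D_K)},\qquad\theta=\sum_K\theta_K.
$$

By (2), $qe^\eta<1$. All errors below are bounded by multiples of $\theta$, which is zero when $p=1$. We also record that, by Lemma 1,

$$
B_k(d+1)-B_k(d)\le r_k+s_1\le\nu/p\qquad(d\ge D_1-1).\tag{26}
$$

**Lemma 2 (Separation of thresholds).** *If $1\le k\le x/2$, then $D_{k+1}-D_k\ge px/(2\nu^2)-1$. Consequently, $\theta\le Ce^{-cx}$.*

*Proof.* We may assume $k+1\in\mathcal A$. Let $d\ge D_1\ge x$. The function $\delta(y)=\varphi(d+y)-\varphi(y)$ is nonincreasing, and Lemma 1 gives

$$
\delta(k)-\delta(k+1)=\Delta\varphi(k)-\Delta\varphi(d+k)\ge x-k\ge x/2.
$$

Therefore

$$
\begin{aligned}
B_k(d)-B_{k+1}(d)&=(r_k-r_{k+1})d+\lambda_k\big(\delta(k)-\mathbb E_{k+1}\delta(X)\big)\\
&\ge\frac x2(r_k-r_{k+1}+\lambda_k)\ge\frac x{2\nu}.
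\end{aligned}
$$

The last step uses $r_k-r_{k+1}+\lambda_kr_{k+1}=1$ and $1\le r_{k+1}\le\nu$.

Thus $B_k(D_{k+1})\ge M+x/(2\nu)$, while $B_k(D_k-1)<M$. The first claim follows from (26). For the second, split the sum defining $\theta$ at $K=x/2$. ∎

Put $\psi_k=\mathbb E_k\varphi(X)$. Holding these numbers and $\gamma=\psi_1$ fixed, define

$$
(\mathcal T_Ku)(d)=\nu d-\gamma+\mathbb Eu(d+X)-\sum_{k\le K}w_k\big[r_kd+\mathbb E_ku(d+X)-\psi_k-M\big].
$$

By (21), $\mathcal T_Ku$ equals $A_Ku$ plus a fixed affine function of slope $\pi_Ks_K$. So $\mathcal T_K$ has an affine fixed point $\ell_K$, of slope $s_K$. Define the affine function $L_K$ and the real number $z_K$ by

$$
L_K(d)=r_Kd+\mathbb E_K\ell_K(d+X)-\psi_K=M+\sigma_K(d-z_K).
$$

Evaluate the affine identity $\ell_K=\mathcal T_K\ell_K$ at $z_K$ and substitute $M=L_K(z_K)$. This gives

$$
\pi_K\sigma_Kz_K=\gamma-\nu s_K+\sum_{k\le K}w_k\big[\psi_K-\psi_k-s_K(\mu_K-\mu_k)\big].\tag{27}
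$$

In particular, $z_1=x$ and $\ell_1(d)=M+s_1(d-x)$.

**Lemma 3 (Affine pieces).** *For every $K\in\mathcal A$,*

$$
0\le\ell_K(d)-\varphi(d)\le Cq^Ke^{\eta(d-D_{K+1})}\qquad(d\ge D_K),\tag{28}
$$

$$
0\le L_K(d)-B_K(d)\le C\theta_Ke^{\eta(d-D_K)}\qquad(d\ge D_K-1),\tag{29}
$$

$$
D_K-1-C\theta_K\le z_K\le D_K.\tag{30}
$$

*If $B_K(D_K)=M$, then $|D_K-z_K|\le C\theta_K$.*

*Proof.* Let $\varepsilon_K=\sum_{k>K}w_k(B_k-M)^+$. We have $\sum_{k>K}w_k\le q^K$, and $B_k\le B_{K+1}$ for $k>K$. So (26) gives, for all $d\ge0$,

$$
0\le\varepsilon_K(d)\le q^K\frac\nu p(d-D_{K+1}+1)^+\le Cq^Ke^{\eta(d-D_{K+1})}.\tag{31}
$$

On $d\ge D_K$, equation (5) says $\varphi=\mathcal T_K\varphi-\varepsilon_K$. Hence

$$
\ell_K-\varphi=\Gamma_K\varepsilon_K\qquad\text{on }d\ge D_K,\tag{32}
$$

which proves (28). Since $L_K(d)-B_K(d)=\mathbb E_K(\ell_K-\varphi)(d+X)$, (29) follows from (28) and (2). The remaining claims follow from (29) at $d=D_K-1$ and $d=D_K$. ∎

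Next we compare $\varphi$ with an explicit function. Define

$$
\zeta(d)=M+s_1(d-x)-\nu R(x-d)-\varphi(d).
$$

**Lemma 4 (Joining the pieces).** *For every integer $d\ge0$,*

$$
|\zeta(d)|\le C\theta\big(D_1+e^{\eta(d-D_1)}\big),\tag{33}
$$

$$
\Big|\zeta(d)-\sum_{k\ge2}v_k(d-z_k)\Big|\le CD_1\theta.\tag{34}
$$

*Proof.* For $d\ge D_1\ge x$ we have $\zeta=\ell_1-\varphi$, so (28) gives $|\zeta(d)|\le C\theta_1e^{\eta(d-D_1)}$.

For $d<D_1$, we have $\varphi(d)=\nu d-\gamma+\mathbb E\varphi(d+X)$. Combining this with the renewal identity $R(y)=y^++\mathbb ER(y-X)$ gives

$$
\zeta(d)=\mathbb E\zeta(d+X)-\nu(d-x)^+.
$$

Here $(d-x)^+\le C\theta_1$, by (30) with $z_1=x$. Iterate until the walk $d+S_n$ first reaches $[D_1,\infty)$, which takes at most $D_1$ steps. Given its last position $j<D_1$, its overshoot has the law of $X-(D_1-j)$ conditioned on $X\ge D_1-j$. By (2), the overshoot has a uniformly bounded exponential moment of order $\eta$. Hence $|\zeta(d)|\le CD_1\theta_1$ for $d<D_1$, and (33) is proved.

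For (34), note that (25) and (30) give

$$
v_k(d-z_k)\le C\theta_{k-1}\qquad(d\le D_{k-1}).\tag{35}
$$

Together with (33), this settles $d<D_1$.

For $k\ge2$, we have $\mathcal T_{k-1}\ell_k=\ell_k+w_k(L_k-M)$. Therefore $\ell_{k-1}-\ell_k=\Gamma_{k-1}[w_k(L_k-M)]$. At $d\ge D_k\ge z_k$, the right side equals $v_k(d-z_k)$. Telescoping yields

$$
\zeta(d)=\sum_{k=2}^Kv_k(d-z_k)+\ell_K(d)-\varphi(d)\qquad(d\ge D_K).\tag{36}
$$

Suppose first that $d\ge D_k$ for every $k\in\mathcal A$. Take $K=\max\mathcal A$ if $\mathcal A$ is finite, and let $K\to\infty$ otherwise. By (28), the remainder in (36) vanishes, and (34) holds with zero error.

Otherwise, choose $K$ with $K+1\in\mathcal A$ and $D_K\le d<D_{K+1}$. By (32),

$$
\ell_K(d)-\varphi(d)-v_{K+1}(d-z_{K+1})=(\Gamma_KU)(d),
$$

where

$$
U=w_{K+1}\big[(B_{K+1}-M)^+-(L_{K+1}-M)^+\big]+\varepsilon_{K+1}.
$$

Bound the bracket by (29) at $j\ge D_{K+1}$ and by (30) at $j<D_{K+1}$. Bound the last term by (31). This gives

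$$
|U(j)|\le C\theta_{K+1}\big(1+e^{\eta(j-D_{K+1})}\big).
$$

Since $d<D_{K+1}$, it follows that $|(\Gamma_KU)(d)|\le C\theta_{K+1}$. The terms $v_k(d-z_k)$ with $k\ge K+2$ sum to at most $C\theta$ by (35). This proves (34). ∎

We can now identify the charge and the thresholds. Since $\zeta(0)=M-\Phi(x)$, (33) gives

$$
M=\Phi(x)+O(D_1\theta).\tag{37}
$$

Put $\chi_k=\mathbb E_k\zeta(X)$. By (33), (2) and $qe^\eta<1$,

$$
|\chi_k|\le C\theta\big(D_1+e^{\eta(k-D_1)}\big),\qquad\sum_kq^{k-1}|\chi_k|\le CD_1\theta.\tag{38}
$$

The definition of $\zeta$ gives $\psi_k=M+s_1(\mu_k-x)-\nu R_k(x)-\chi_k$. Insert this and $\gamma=\nu(x+s_1)$ into (27). Uniformly in $K$, we obtain

$$
z_K=y_K(x)-\frac{\chi_K}{\sigma_K}+\frac{\sum_{k\le K}w_k\chi_k}{\pi_K\sigma_K}
=y_K(x)-\frac{\chi_K}{\sigma_K}+O(D_1\theta).\tag{39}
$$

By (25), (38) and (39), replacing every $z_k$ by $y_k(x)$ in (34) changes the sum by $O(D_1\theta)$, uniformly in $d$. Evaluate the resulting estimate at $d=X$, take $\mathbb E_a$, and use (39) once more. This gives

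$$
z_a=Y_a(x)+O(D_1\theta)\qquad\text{uniformly in }a.\tag{40}
$$

Finally, fix a state with $d\ge1$ and take $M=I(a,d)/p$. Then $B_a(d)=M$ by Theorem 2, so $d=D_a$. Lemma 3 and (40) give $d=Y_a(x)+O(D_1\theta)$. Since $Y_a^{-1}$ is 1-Lipschitz,

$$
|x-Y_a^{-1}(d)|\le CD_1\theta.\tag{41}
$$

*Reliable channels.* If $p=1$, then $\theta=0$, $s_a=0$ and $v_k=0$. So (37) and (41) give $I(a,d)=\nu R(x)$ and $y_a(x)=d$ exactly, with $x=\gamma/\nu\ge0$. For $x\ge0$, the identity $R(x)=x+R_1(x)$ turns (9) into $y_a(x)=\nu(R(x)-R_a(x))/r_a$. This proves (12). For $d=0$, both sides of (12) vanish at $x=0$.

*Unreliable channels.* Let $p<1$. Since $M\ge d$, Lemmas 1 and 2 allow us to choose $d_0$ so that, for $d\ge d_0$, we have $x\ge1$ and all the $O(D_1\theta)$ errors above are at most one. On $(-\infty,x+1]$, the function $\Phi$ has Lipschitz constant at most $s_1+\nu(x+2)$. Hence (37) and (41) give

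$$
\big|M-\Phi(Y_a^{-1}(d))\big|\le Cx^2\theta\le Ce^{-c\sqrt M}.
$$

Multiplying by $p$ proves (13).

Suppose in addition that $d\ge y_a(a)$. Then $y_a(x)\ge Y_a(x)\ge d-1\ge y_a(a)-1$, so $D_1\ge x\ge a-1$. By (38), $\chi_a=O(D_1\theta)$. Equation (39) now gives (40), and hence (41), with $y_a$ in place of $Y_a$. The last assertion follows in the same way. ∎
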